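# A 0.727-approximation in quasi-polynomial time for metric maximum clustering with given cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given $n$ points of a metric space and sizes $c_1\ge\dots\ge c_p$, and wish to split the points into clusters of these sizes so that the sum of the distances within clusters is maximum. The best published guarantees for arbitrary sizes are below $1/2$. We give a randomized algorithm with expected ratio $0.727$ for all sizes and running time $n^{O(\min\{c_1,\log n\})}$. The time is polynomial when the sizes are bounded. For metrics of negative type, which include Euclidean and $\ell_1$ distances, a variant has the same ratio and takes polynomial time for all sizes. On general instances, known hardness results exclude any constant ratio above $1/2$ in polynomial time, assuming the Exponential Time Hypothesis. We also show that a greedy rule attains $1/2$.

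*Keywords:* Approximation algorithms; Maximum clustering; Randomized rounding

## 1. Introduction

An instance of the METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES has a set $V$ of $n$ vertices, symmetric non-negative weights $w(u,v)$ that obey the triangle inequality, and positive integers $c_1\ge\dots\ge c_p$ with sum $n$. A solution partitions $V$ into clusters of these sizes. Its value, to be maximized, is the weight of the edges lying within clusters.

Hassin and Rubinstein obtained the ratio $1/(2\sqrt2)$ for all sizes [9]. In [10] they proved the ratio $3/8$ for sizes divisible by 4, and a ratio tending to $3/8$ as $c_p$ grows. They later reached $\frac12-\frac3{c_p}$ [11], which Chen, Tanahashi and Sekiyama [5] raised to $\frac12-\frac2{c_p}+\frac1{c_p(c_p-1)}$. Our main result (Theorem 1) is a randomized algorithm for arbitrary sizes whose expected ratio is $\alpha-\delta$, for any fixed $\delta>0$, where

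$$\alpha=1-\frac1e+\Big(2e-\frac{e^2+1}{2}\Big)\Big(e^{1/e}-1-\frac1e\Big)=0.72749\ldots$$

Its running time is $n^{O(\min\{c_1,\log n\})}$, with a large hidden constant that depends on $\delta$. Thus it is quasi-polynomial in general, and polynomial when $c_1$ is bounded.

The sizes $(k,1,\dots,1)$ give the maximum dispersion problem, which has a $\frac12$-approximation [12]. Abboud, Cohen-Addad, Lee and Manurangsi [1] gave a quasi-polynomial approximation scheme for this single-cluster case. They also observed that no constant ratio above $1/2$ is possible in polynomial time under the Exponential Time Hypothesis, or in time $n^{o(\log n)}$ under the Strongish Planted Clique Hypothesis. Under the latter hypothesis, the exponent $\log n$ in our theorem is therefore of the right order. For completeness we show that $1/2$ itself is attained for all sizes by a deterministic $O(n^2\log n)$ algorithm (Theorem 3).

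For equal sizes $c$, Feo and Khellaf [6] proved the ratio $c/(2c-2)$ for even $c$ and $(c+1)/(2c)$ for odd $c$. Zhao and Xiao [16] obtained $0.66835-\delta$ for $c=3$. Theorem 1 improves these bounds in polynomial time for every fixed $c\ge3$.

Cevallos, Eisenbrand and Zenklusen [4] used convex programming to approximate dispersion in metrics of negative type. With their relaxation, our algorithm attains $\alpha-\delta$ on these metrics in polynomial time for arbitrary sizes (Theorem 2).

The algorithm rounds a linear program whose solution is a distribution over candidate clusters. As in the rounding of Kleinberg and Tardos [13], sampled sets claim the vertices that are still free. The difficulty is that the number of clusters and their sizes are fixed, so a cluster that receives only part of its sample must be refilled. We let each cluster make repeated attempts to fill its vacancies, at rates chosen so that every vertex is used up at the same speed. The triangle inequality then pays for the edges that were broken. The analysis follows the differential equation method [15], but we prove the estimates that we need.

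We write $w(S)$ for the weight of the edges within $S$, and put $w(v,v)=0$. The optimal value is $opt$ and the value returned by an algorithm is $apx$. For $z\in\mathbb R^V$ let $z(S)=\sum_{v\in S}z(v)$ and $F(z)=\frac12z^TDz$, where $D=(w(u,v))$. Thus $F(\mathbf 1_S)=w(S)$. It suffices to construct disjoint clusters of at most the required sizes, since completing them cannot decrease the value. In particular, we ignore clusters of size 1 and assume $c_1\ge2$.

## 2. A linear relaxation

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. Let $L\ge1$ be a constant that depends only on $\varepsilon$; it is chosen in the proof of Theorem 1.

**Lemma 1** ([10, Lemma 2]). *A set $S$ that contains a matching with $k$ edges and weight $\omega$ satisfies $w(S)\ge(|S|-k)\omega$.*

Let $s_1=2$ and $s_{j+1}=\lceil(1+\varepsilon)s_j\rceil$, and round every size down to a member of this sequence. If $c$ is rounded to $s<c$, then $c-s<\varepsilon s\le\varepsilon(c-1)$. A random $s$-subset of a $c$-set therefore keeps each edge with probability at least $(1-\varepsilon)^2$. So the optimum $opt'$ for the rounded sizes is at least $(1-2\varepsilon)opt$.

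We use the rounded sizes until Section 5, and denote the largest by $C$. A *class* consists of all clusters of one size. If it has $m$ clusters of size $c$, its *volume* is $N=mc$.

**Lemma 2.** *One can list in polynomial time $1/\varepsilon$ labellings of the classes as* rare, frequent *or* discarded, *each with the following properties.*

1. *The number of clusters in rare classes is bounded by a function of $\varepsilon$ and $L$.*
2. *Every frequent class has volume at least $L\tau$, where $\tau$ is $C$ plus the total volume of the rare classes.*

*For at least one labelling, the clusters that are not discarded admit a solution of value at least $(1-4\varepsilon)opt$.*

**Proof.** Fix a solution of value $opt'$ and a number $\Lambda\ge1$. Consider a class of size $c$ and volume at most $\Lambda C$. Its edges can be covered by $c$ matchings. Hence its value is at most $c\omega$, where $\omega$ is the weight of a matching with at most $\Lambda C/2$ edges. The heaviest $\lfloor C/2\rfloor\ge C/3$ of these edges (all of them, if there are fewer) weigh at least $2\omega/(3\Lambda)$. Placing them in a cluster of size $C$ gives $opt'\ge C\omega/(3\Lambda)$ by Lemma 1. So the class has value at most $3\Lambda(c/C)\,opt'$.

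Put $\gamma(\Lambda)=\varepsilon^2/(6\Lambda)$. The distinct sizes that are at most $\gamma C$ sum to at most $2\gamma C/\varepsilon$. Thus the classes of volume at most $\Lambda C$ and size at most $\gamma C$ have total value at most $\varepsilon\,opt'$. At most $\kappa(\Lambda)=1+\log_{1+\varepsilon}(1/\gamma)$ classes have size above $\gamma C$.

Let $\Lambda_0=1$ and $\Lambda_{j+1}=L(1+\kappa(\Lambda_j)\Lambda_j)$. In labelling $j$, for $0\le j<1/\varepsilon$, a class is rare if its volume is at most $\Lambda_jC$ and its size exceeds $\gamma(\Lambda_j)C$. It is frequent if its volume exceeds $\Lambda_{j+1}C$, and discarded otherwise. There are at most $\kappa(\Lambda_j)\Lambda_j/\gamma(\Lambda_j)$ rare clusters, and $\tau\le(1+\kappa(\Lambda_j)\Lambda_j)C$. This gives both properties.

For some $j$, the classes with volume in $(\Lambda_jC,\Lambda_{j+1}C]$ have total value at most $\varepsilon\,opt'$. That labelling discards at most $2\varepsilon\,opt'$. □

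The next lemma linearizes the weight of a large cluster. It uses exhaustive sampling [3], with the distance-biased samples familiar from metric MAX-CUT [7].

**Lemma 3.** *For every $c$ one can construct in time $n^{O(\varepsilon^{-2}\log n)}$ a family of vectors such that, for every $c$-set $S$, some member $g$ satisfies $g\le D\mathbf 1_S$ and $g(S)\ge2(1-\varepsilon)w(S)$.*

**Proof.** Choose $o\in S$ minimizing $A=\sum_{x\in S}w(o,x)$, so that $cA\le2w(S)$. If $A=0$, take $g(v)=c\,w(v,o)$, which equals $(D\mathbf 1_S)(v)$.

Otherwise draw $x\in S$ with probability $w(o,x)/A$, and let

$$\xi_v(x)=\frac{w(v,x)-w(v,o)}{w(o,x)}\in[-1,1].$$

Then $(D\mathbf 1_S)(v)=c\,w(v,o)+A\,\mathbb E\xi_v$. By Hoeffding's inequality and a union bound, there is a sample of $\lceil32\varepsilon^{-2}\ln(4n)\rceil$ vertices whose averages $\bar\xi_v$ are within $\varepsilon/4$ of $\mathbb E\xi_v$ for all $v$. There is also a number $A'\in[A,(1+\varepsilon/8)A]$ of the form $(1+\varepsilon/8)^jw(o,x')$, with $x'\in S$ and $j=O(\varepsilon^{-1}\log n)$. Set

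$$g(v)=c\,w(v,o)+A'(\bar\xi_v-3\varepsilon/8).$$

Since $|A'\bar\xi_v-A\,\mathbb E\xi_v|\le3\varepsilon A/8$, we have $0\le(D\mathbf 1_S)(v)-g(v)\le\varepsilon A$. Summing over $S$ proves the claim. The family is obtained by trying all choices of $o$, $x'$, $j$ and the sample. □

**Lemma 4.** *Let $x_1,\dots,x_k\in[0,1]^V$ satisfy $\sum_ix_i\le\mathbf 1$, and let each $d_i=x_i(V)$ be a positive integer. One can sample in polynomial time disjoint sets $S_i$ with*

$$|S_i|=d_i,\qquad \Pr[v\in S_i]=x_i(v),\qquad \mathbb E\,w(S_i)\ge(1-2/d_i)F(x_i).$$

**Proof.** Apply dependent rounding [2,8] to the bipartite graph of pairs $(i,v)$ with fractional $x_i(v)$. Take a cycle or, if there is none, a maximal path. The ends of such a path lie in $V$, because each $d_i$ is an integer. Add $\theta$ and $-\theta$ alternately along it. Here $\theta$ is one of the two extreme values that keep the entries in $[0,1]$, chosen at random with mean zero. Each step preserves the constraints and the expectations, and makes another entry integral.

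Fix $i$ and let $x$ be the initial value of $x_i$. Choose $o\in V$ minimizing $(Dx)(o)$, and put $a(v)=w(o,v)$. Then $\sum_va(v)x(v)\le2F(x)/d_i$.

A step that affects $x_i$ adds $\theta$ to one coordinate $u$ and subtracts it from another coordinate $v$. The expected change in $F(x_i)+\sum_{v'}a(v')x_i(v')^2$ is then

$$\mathbb E[\theta^2]\,\big(a(u)+a(v)-w(u,v)\big)\ge0.$$

Comparing the final and initial values gives $\mathbb E\,w(S_i)+\sum_va(v)x(v)\ge F(x)$. □

**Lemma 5.** *In time $n^{O(\min\{c_1,\log n\})}$ one can find a labelling with properties 1 and 2 of Lemma 2, and samplers for*

- *a random choice of disjoint rare clusters, with union $U$ and total weight $w_0$;*
- *a random set $S_a$ of the appropriate size for each frequent class $a$.*

*Let $m_a$ be the number of clusters in class $a$. The numbers $z_0(v)=\Pr[v\in U]$ and $z_a(v)=m_a\Pr[v\in S_a]$ are computed as well, and*

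$$z_0+\sum_az_a\le\mathbf 1,\qquad \mathbb E\,w_0+\sum_am_a\,\mathbb E\,w(S_a)\ge(1-6\varepsilon)opt.\tag{1}$$

**Proof.** A *template* for size $c$ is a polytope with an affine value function. If $c\le\max\{2/\varepsilon,\log n\}$, take for each $c$-set $S$ the single point $\mathbf 1_S$, with value $w(S)$. Otherwise take for each $g$ of Lemma 3 the polytope

$$\{x\in[0,1]^V:\ x(V)=c,\ Dx\ge g\},$$

with value $(1-\varepsilon)g^Tx/2$. This value is at most $(1-\varepsilon)F(x)$.

In both cases, Lemma 4 turns a point of a template into a set whose expected weight is at least the value of the point. Conversely, each $\mathbf 1_S$ lies in a template where its value is at least $(1-2\varepsilon)w(S)$.

Fix a labelling. Treat the rare clusters as one block. A template of this block consists of one template for each rare cluster, with the added constraint $\sum_ix_i\le\mathbf 1$; its value is the sum of the values. Each frequent class is another block, with the templates of its size.

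For each block we choose a probability distribution $\lambda$ on its templates and a point in each template. Let $z_0$ be the mean of $\sum_ix_i$ in the rare block, and let $z_a$ be $m_a$ times the mean point of block $a$. Subject to $z_0+\sum_az_a\le\mathbf 1$, maximize the mean value of the rare block plus the sum of $m_a$ times the mean value of block $a$.

This is a linear program in the probabilities and their products with the points. Its size is $n^{O(\min\{c_1,\log n\})}$ by property 1. Any clustering gives a feasible solution, by averaging the clusters of a frequent class that use the same template. So for the best labelling the optimum is at least $(1-2\varepsilon)(1-4\varepsilon)opt$. To sample a block, draw a template from $\lambda$ and apply Lemma 4 to its point. □

## 3. A 0.727-approximation algorithm

The algorithm (Fig. 1) first samples the rare clusters. It then fills the frequent clusters by a Markov process on the time interval $[0,T]$, where $T=2\ln(1/\varepsilon)$. The process maintains a set $R$ of *free* vertices.

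An unfilled position in a cluster is a *vacancy*. Before time 1, the *active* clusters of a class are those that have not yet made an attempt. All clusters of the class become active at time 1, or earlier if the clusters that have made no attempt have no vacancy. Let $W_a$ be the current number of vacancies in the active clusters of class $a$, and let $N_a$ be its volume. Note that $W_a=0$ only when the class is full.

> ***Attempts***
>
> **input** An instance of the problem, and $\varepsilon$.
>
> **returns** Clusters of sizes $c_1,\dots,c_p$.
>
> **begin**
>
> Compute the distributions of Lemma 5 and sample the rare clusters.
>
> $R:=V\setminus U$.
>
> $y_a(v):=z_a(v)/(1-z_0(v))$ for every $v\in R$ and every frequent class $a$.
>
> **from** time 0 **to** time $T$, make the following moves at the stated rates.
>
> - *Attempt.* Each active cluster of class $a$ that has a vacancy, at rate $N_a/W_a$: draw a fresh copy of $S_a$ and assign distinct, uniformly random members of it to the vacancies. Every assigned vertex that is free leaves $R$ and fills its vacancy.
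> - *Single move.* Each $v\in R$, for each class $a$ with $W_a>0$, at rate $y_a(v)-z_a(v)$: leave $R$ and fill a uniformly random active vacancy of class $a$.
> - *Deletion.* Each $v\in R$, at rate $1-\sum_{a:W_a>0}y_a(v)$: leave $R$.
>
> Complete all clusters arbitrarily to their original sizes.
>
> **end** *Attempts*

Fig. 1. Algorithm Attempts.

The rates are non-negative by (1). Attempts put a free vertex $v$ in a given active vacancy of class $a$ at rate $(N_a/W_a)\,z_a(v)/N_a$. Including single moves, we obtain

$$\text{a free vertex $v$ fills a given active vacancy of class $a$ at rate } y_a(v)/W_a.\tag{2}$$

Consequently, *every free vertex leaves $R$ at total rate exactly 1*.

In the next four lemmas we condition on $U$, fix one frequent class, and omit its index. It has $m$ clusters of size $c$, volume $N$, and random set $S$. Put $\eta=1/L\ge\tau/N$ and $\rho=e^{-t}$.

By $o(1)$ we mean a quantity bounded in absolute value by a function of $\varepsilon$ and $\eta$ that tends to zero with $\eta$ for fixed $\varepsilon$. These functions do not depend on the instance, on $U$, on the time, or on the function $f$ below. An $o(1)$ bound in a conclusion may depend on one in the hypothesis. "With high probability" means with probability $1-o(1)$.

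The vector $\nu=z/N$ is a probability distribution on $V$. Since $y-z\le z_0$ outside $U$,

$$z(U)\le\eta N,\qquad \sum_{v\notin U}(y(v)-z(v))\le\eta N.\tag{3}$$

The *drift* of a function of the state is the sum, over all possible moves, of the rate of the move times the change that it causes.

**Lemma 6.** *Let $X$ be a function of the state with values in $[0,2]$ that never increases and changes by at most $2\eta$ in one move. Start the process at any time from any state. With high probability, up to time $T$ the change in $X$ differs from the integral of its drift by $o(1)$.*

**Proof.** The difference is a martingale. Its second moment at time $T$ is the expected sum of the squared jumps of $X$, which is at most $4\eta$. By the maximal inequality, its absolute value ever exceeds $\eta^{1/4}$ with probability at most $4\eta^{1/2}$. □

Let $W^*$ be the number of all vacancies of the class, active or not. For $f:V\to[0,1]$ define

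$$\nu(f)=\sum_v\nu(v)f(v),\qquad X_f=\frac1N\sum_{v\in R}y(v)f(v),$$

$$\Delta_f=\max\big\{|X_f-\rho\,\nu(f)|,\ |X_1-\rho|,\ |W^*/N-\rho|\big\}.$$

Here $X_1$ corresponds to $f\equiv1$. A move of any class removes at most $C\le\eta N$ vertices from $R$, so it changes $X_f$ and $W^*/N$ by at most $\eta$. Initially $\Delta_f\le\eta$, by (3).

**Lemma 7.** *If the process is started at any time from a state with $\Delta_f=o(1)$, then with high probability $\Delta_f=o(1)$ until time $T$.*

**Proof.** The drift of $X_f$ is $-X_f$, and that of $X_1$ is $-X_1$. Lemma 6 and Gronwall's inequality give the first two estimates. By (2), the drift of $W^*/N$ is $-X_1$ while $W^*>0$. Hence $W^*/N=\rho+o(1)$ up to and including the time when $W^*$ vanishes. Since $\rho\ge\varepsilon^2$, it does not vanish by time $T$. □

**Lemma 8.** *Start the process at a time $t\le T/2$ from a state with $\Delta_f=o(1)$, and fix a vacancy of the class. The expected value of $f$ at the vertex that fills it, counted as zero if the vacancy remains at time $T$, is at least $\nu(f)-\varepsilon-o(1)$.*

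**Proof.** Stop the process if the bound of Lemma 7 fails; this has probability $o(1)$. By (2), while the vacancy is active it is filled at rate $NX_1/W$, and the mean value of $f$ at the filling vertex is $X_f/X_1=\nu(f)+o(1)$.

Throughout $[T/2,T]$ all clusters are active, so the filling rate is $NX_1/W^*=1+o(1)$. The vacancy is therefore filled before stopping with probability at least $1-e^{-T/2}-o(1)=1-\varepsilon-o(1)$. □

Let $h_i$ be the number of vacancies in cluster $i$ of the class, and define

$$H=\frac1{(c-1)W}\sum_{i\text{ active}}h_i(h_i-1),\qquad Q=\frac1{(c-1)N}\sum_ih_i(h_i-1),$$

with $H=0$ if $W=0$. Both lie in $[0,1]$. For $t\ge1$ let

$$q(t)=q_1\exp\big(-2(t-1)+e^{-1}-e^{-t}\big),\qquad q_1=\frac2e-\frac12-\frac1{2e^2}.$$

This is the solution of $q'=-(2-\rho)q$ with $q(1)=q_1$.

**Lemma 9.** *With high probability, $H\ge1-o(1)$ on $[0,1-\varepsilon]$ and $H\ge q/\rho-o(1)$ on $[1,T]$.*

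**Proof.** By (3) and Markov's inequality, with high probability the number $\sigma$ of single moves into the class is at most $\sqrt\eta\,N$.

Let $B$ be the number of clusters that have made no attempt. As long as $t<1$ and $B\ge\varepsilon m/2$, we have $cB-\sigma\le W\le cB$, so the drift of $B/m$ is at least $-cB/W=-1-o(1)$. Lemma 6 gives $B/m\ge1-t-o(1)$ on $[0,1-\varepsilon]$. A single move decreases $\sum_ih_i(h_i-1)$ by at most $2(c-1)$. Thus $H\ge1-2\sigma/(cB)=1-o(1)$ on this interval.

For the second claim, draw $S$ and then two distinct, uniformly random members of it. Let $Z$ be the probability that the first belongs to the current set $R$, and $Y$ the probability that both do. We have $Z=z(R)/N\le X_1=\rho+o(1)$.

Removing $v$ from $R$ decreases $Y$ by at most $2z(v)/N$. Hence $Y\ge1-2\eta$ initially, and Lemma 6 applies to $Y$. A pair of free vertices loses a member at rate at most 2, so the drift of $Y$ is at least $-2Y$. It follows that with high probability $Y\ge\rho^2-o(1)$ throughout.

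Suppose a cluster with $h$ vacancies makes an attempt and receives $j$ vertices. Then $h(h-1)$ decreases by $2j(h-1)-j(j-1)$, whose expectation is $h(h-1)(2Z-Y)$. Attempts thus contribute $-H(2Z-Y)$ to the drift of $Q$. By (3), single moves contribute at least $-2\eta$. So the drift of $Q$ is at least

$$-H(2\rho-\rho^2)-o(1).$$

A move changes $Q$ by at most $1/m\le\eta$, so Lemma 6 applies to $Q$. Using $H\le1$ on $[0,1]$, we get

$$Q(1)\ge1-\int_0^1(2\rho-\rho^2)\,dt-o(1)=q_1-o(1).$$

After time 1 we have $H=QN/W^*=Q/\rho+o(1)$. Hence $Q$ is within $o(1)$ of an absolutely continuous function $\tilde Q$ with $\tilde Q'\ge-(2-\rho)\tilde Q-o(1)$. Integration gives $Q\ge q-o(1)$. □

**Theorem 1.** *For every fixed $\delta>0$ and all cluster sizes, Algorithm Attempts with suitable constants $\varepsilon$ and $L$ runs in time $n^{O(\min\{c_1,\log n\})}$ and satisfies*

$$\mathbb E[apx]\ge(\alpha-\delta)\,opt.$$

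*In particular, it achieves the expected ratio $0.727$.*

**Proof.** Fix a frequent class. Expectations now include the choice of $U$. For $u\ne v$ let $\pi(u,v)=m\Pr[u,v\in S]$. Then

$$\sum_{v\ne u}\pi(u,v)=(c-1)z(u),\qquad \sum_{\{u,v\}}\pi(u,v)w(u,v)=m\,\mathbb E\,w(S).$$

Only vertices with $z(u)>0$ can enter the class during the process. For these, put $b(u)=1/(1-z_0(u))\ge1$. Let $I_u$ be the indicator that $u$ is currently free.

An edge inside a cluster arises in one of two ways. Either its ends arrive in the same attempt, or the later end fills a vacancy that was left in the cluster when the earlier end arrived.

The vertices $u,v$ arrive together at rate

$$I_uI_v\sum_{i\text{ active}}\frac NW\cdot\frac{\pi(u,v)}m\cdot\frac{h_i(h_i-1)}{c(c-1)}=I_uI_v\,\pi(u,v)H.$$

By (2), $u$ enters the active cluster $i$ at rate $I_u\,y(u)h_i/W$. That cluster has $h_i-1$ other vacancies, some of which may be filled in the same move. Therefore vacancies are left behind $u$ at rate

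$$I_u\,y(u)(c-1)H-\sum_{v\ne u}I_uI_v\,\pi(u,v)H=H\sum_{v\ne u}\pi(u,v)\,I_u\,(b(u)-I_v).$$

For each such vacancy, consider the expected distance from $u$ to the vertex that fills it, given the state just after the move (counted as zero if it is not filled). Let $r_u$ be the average of these expectations, weighted by the rates. It is a function of the current time and state. By the Markov property, the expected weight of the class is at least

$$\sum_{\{u,v\}}\pi(u,v)\int_0^{T/2}\mathbb E[HK_{uv}]\,dt,\tag{4}$$

where

$$K_{uv}=I_uI_v\,w(u,v)+I_u(b(u)-I_v)\,r_u+I_v(b(v)-I_u)\,r_v.$$

All three terms are non-negative.

Fix a pair with $\pi(u,v)w(u,v)>0$, and define

$$f_u(x)=\min\Big\{1,\frac{w(u,x)}{w(u,v)}\Big\},\qquad f_v(x)=\min\Big\{1,\frac{w(v,x)}{w(u,v)}\Big\}.$$

The triangle inequality gives $f_u+f_v\ge1$, so $\nu(f_u)+\nu(f_v)\ge1$. We can therefore choose $\varphi_u,\varphi_v\ge0$ with

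$$\varphi_u+\varphi_v=1-4\varepsilon,\qquad \varphi_u\le\max\{0,\nu(f_u)-2\varepsilon\},\qquad \varphi_v\le\max\{0,\nu(f_v)-2\varepsilon\}.$$

Let $H_0(t)=1$ on $[0,1-\varepsilon]$, and $H_0(t)=q(t)/\rho$ on $[1,T/2]$. Fix $t$ in one of these intervals. Let $\mathcal G$ be the event that at time $t$ we have $H\ge H_0-o(1)$ and both $\Delta_{f_u}$ and $\Delta_{f_v}$ are $o(1)$. By Lemmas 7 and 9, $\Pr[\mathcal G\mid U]=1-o(1)$ for every $U$.

One more move changes these deviations by at most $\eta$. So on $\mathcal G$, for $L$ large enough, Lemma 8 gives $r_u\ge\varphi_uw(u,v)$ and $r_v\ge\varphi_vw(u,v)$ whenever the corresponding rates are positive. Since $\varphi_u+\varphi_v\le1$, on $\mathcal G$ we obtain

$$HK_{uv}\ge H\,w(u,v)\big(\varphi_u\,b(u)I_u+\varphi_v\,b(v)I_v\big).$$

Given any $U$ that does not contain $u$, the vertex $u$ is free at time $t$ with probability exactly $\rho$. Also $b(u)\Pr[u\notin U]=1$. Hence $\mathbb E[b(u)I_u\mathbf 1_{\mathcal G}]\ge\rho-o(1)$, and likewise for $v$. It follows that

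$$\mathbb E[HK_{uv}]\ge(1-4\varepsilon)\,(\rho H_0-o(1))\,w(u,v).\tag{5}$$

Substituting $\rho=e^{-t}$ in the second integral below gives

$$\int_0^1\rho\,dt+\int_1^\infty q\,dt=1-\frac1e+q_1e^2e^{1/e}\int_0^{1/e}\rho e^{-\rho}\,d\rho=\alpha.$$

As $q\le\rho$, omitting $(1-\varepsilon,1)$ and $(T/2,\infty)$ loses at most $2\varepsilon$. By (4) and (5), the expected weight of the class is at least

$$(1-4\varepsilon)(\alpha-2\varepsilon-o(1))\,m\,\mathbb E\,w(S).$$

Choose $L$ so that this $o(1)$ term is at most $\varepsilon$. The rare clusters keep their full weight, so (1) yields $\mathbb E[apx]\ge(\alpha-13\varepsilon)opt$.

It remains to implement the process. Attempts have total rate at most $n$, and so do the other moves together. Add idle moves to make the total rate $2n$. The process is then a discrete chain, in which the numbers of steps in $[0,1]$ and in $[1,T]$ are independent Poisson variables. Truncating these variables and sampling with finite precision, we can simulate it with polynomially many steps to within $\varepsilon$ in total variation. This costs at most $\varepsilon\,opt$. Taking $\varepsilon\le\delta/14$ completes the proof. □

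## 4. The negative type case

A metric has *negative type* if $x^TDx\le0$ whenever $x(V)=0$. Equivalently, $F$ is concave on every hyperplane $x(V)=c$. Euclidean and $\ell_1$ distances have this property in every dimension; see [4].

**Theorem 2.** *For every fixed $\delta>0$, there is a randomized polynomial-time algorithm with $\mathbb E[apx]\ge(\alpha-\delta)opt$ for metrics of negative type and arbitrary cluster sizes.*

**Proof.** It suffices to obtain the conclusion of Lemma 5 in polynomial time. Call a size *small* if it is at most $2/\varepsilon$, and fix a labelling. The small rare clusters contain a bounded number of vertices in total, so we try all choices for them. Small frequent classes keep their single-point templates.

Every other rare cluster, and every other frequent class, gets one vector $x\in[0,1]^V$ with $x(V)$ equal to its size, and with value $(1-\varepsilon)F(x)$. As before, the vector and the value of a frequent class are multiplied by its number of clusters, and each vertex is used at most once in total.

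The objective is concave on the affine space defined by the size constraints. We thus have a convex quadratic program of polynomial size, which is solvable in polynomial time [14]. A clustering gives a feasible solution by averaging the incidence vectors within each frequent class that is not small. By concavity, its objective is at least $1-\varepsilon$ times the value of the clustering. Take the best of the programs and sample using Lemma 4. This gives (1). □

## 5. A $\frac12$-approximation algorithm

We return to general metrics and the original sizes. Algorithm *Greedy* repeatedly takes a heaviest edge between unassigned vertices and puts both ends in a cluster with the most vacancies. When no cluster has two vacancies, it assigns the remaining vertices arbitrarily. This combines the greedy matching of [10] with the layer-by-layer filling of clusters used in [11].

**Theorem 3.** *For all cluster sizes, Algorithm Greedy runs in time $O(n^2\log n)$ and satisfies $apx\ge\frac12opt$.*

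**Proof.** The time is dominated by sorting the edges. Let $\omega_1\ge\dots\ge\omega_s$ be the weights of the chosen edges. Suppose edge $j$ enters a cluster with $d_j+1$ vacancies. Each of the $d_j-1$ vertices that enter this cluster later has total distance at least $\omega_j$ from the ends of that edge. Hence $apx\ge\sum_jd_j\omega_j$. Moreover, $d_1,\dots,d_s$ are the positive numbers $c_i-1,c_i-3,\dots$, over all $i$, in non-increasing order.

Fix $\theta\ge0$ and let $k$ be the number of indices with $\omega_j>\theta$. We claim that at most $2\sum_{j\le k}d_j$ edges of an optimal solution are heavier than $\theta$.

A set of $\ell$ vertices in a cluster of size $c_i$ meets $(c_i-1)+\dots+(c_i-\ell)$ of its edges. The sequence $c_i-1,c_i-2,\dots,1$ is bounded termwise by $c_i-1,c_i-1,c_i-3,c_i-3,\dots$. So any $2k$ vertices meet at most $2\sum_{j\le k}d_j$ edges of the solution, and the solution has at most $2\sum_{j\le s}d_j$ edges in all.

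The second bound proves the claim if $k=s$. If $k<s$, every edge heavier than $\theta$ meets one of the first $k$ chosen edges, and the first bound applies. Integrating over $\theta$ gives $opt\le2\sum_jd_j\omega_j$. □

## 6. Some bad examples

The first example shows that the analysis of Algorithm Greedy is tight.

**Example 1.** Take four vertices and two clusters of size 2. One edge has weight 0 and the other five have weight 1. The algorithm may start with the edge disjoint from the light one. Then $apx=1$ and $opt=2$.

We do not know whether $\alpha$ is the best ratio attainable in quasi-polynomial time. The second example limits what can be proved by comparison with our relaxation.

**Example 2.** Take $k$ disjoint triples, with $k$ even and large. Edges within a triple have weight 2, and all others have weight 1. Every cluster has size 2, so there is a single class, which is frequent. A uniformly random edge of weight 2 gives a solution of the relaxation with value $3k$. A clustering uses at most one edge from each triple, so $opt=5k/2$. Hence no rounding can guarantee more than $5/6$ of the value of the relaxation.

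## References

[1] A. Abboud, V. Cohen-Addad, E. Lee, P. Manurangsi, Improved approximation algorithms and lower bounds for search-diversification problems, arXiv:2203.01857 (2022).

[2] A.A. Ageev, M.I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004) 307–328.

[3] S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, J. Comput. System Sci. 58 (1999) 193–210.

[4] A. Cevallos, F. Eisenbrand, R. Zenklusen, Max-sum diversity via convex programming, arXiv:1511.07077 (2015).

[5] Z.-Z. Chen, R. Tanahashi, T. Sekiyama, Approximation algorithm for maximum triangle packing and metric maximum clustering, RIMS Kôkyûroku 1554 (2007).

[6] T. Feo, M. Khellaf, A class of bounded approximation algorithms for graph partitioning, Networks 20 (1990) 181–195.

[7] W. Fernandez de la Vega, C. Kenyon, A randomized approximation scheme for metric MAX-CUT, J. Comput. System Sci. 63 (2001) 531–541.

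[8] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan, Dependent rounding and its applications to approximation algorithms, J. ACM 53 (2006) 324–360.

[9] R. Hassin, S. Rubinstein, Robust matchings, SIAM J. Discrete Math. 15 (2002) 530–537.

[10] R. Hassin, S. Rubinstein, Approximation algorithms for the metric maximum clustering problem with given cluster sizes, Oper. Res. Lett. 31 (2003) 179–184.

[11] R. Hassin, S. Rubinstein, An improved approximation algorithm for the metric maximum clustering problem with given cluster sizes, Inform. Process. Lett. 98 (2006) 92–95.

[12] R. Hassin, S. Rubinstein, A. Tamir, Approximation algorithms for maximum dispersion, Oper. Res. Lett. 21 (1997) 133–137.

[13] J. Kleinberg, É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002) 616–639.

[14] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980) 223–228.

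[15] N.C. Wormald, Differential equations for random processes and random graphs, Ann. Appl. Probab. 5 (1995) 1217–1235.

[16] J. Zhao, M. Xiao, An improved approximation algorithm for metric triangle packing, arXiv:2402.08216 (2024).
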